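\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\numberwithin{equation}{section}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\im}{\operatorname{im}}
\newcommand{\bs}{\boldsymbol}

\title{Structural induction for context-free families\\ of string diagrams: completeness and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Kissinger and Zamdzhiev introduced B-ESG rewrite patterns to describe context-free families of equations between string diagrams, and proposed deriving such families from ordinary rewrite rules by structural induction. We give an induction principle for patterns in which the nodes that link different productions are spiders. A proof is a finite collection of diagram derivations. Our main theorem is that the principle is complete whenever the underlying rules are complete, up to non-zero scalars, for a model in complex matrices which is closed under adjoints and has finitely many maps of each type up to scalars. This includes the stabiliser ZX-calculus and linear relations over finite fields, with arbitrary encoded edges. With exact scalars, we prove completeness for calculi that are universal and complete over a commutative ring, provided that each value of an encoded edge has finitely many powers. We then show that no effective proof system is sound and complete for a proper extension of the qubit stabiliser fragment taken up to scalars. The same holds for linear relations over any field not algebraic over a finite field, and hence for signal-flow diagrams.
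\end{abstract}

\section{Introduction}\label{sec:intro}

A graphical calculus is complete if every true equation between two diagrams can be obtained by rewriting. Many of the equations used in practice, however, have the form ``for all $n$''. An example from the ZX-calculus is local complementation, which exchanges a clique of Hadamard edges for a star. Writing $x_1,\dots,x_n\in\{0,1\}$ for the values on the boundary wires, and $\propto$ for equality up to a non-zero scalar, it reads
\begin{equation}\label{eq:lc}
 \prod_{j<k}(-1)^{x_jx_k}\ \propto\ \sum_{c\in\{0,1\}}(-i)^c\prod_j(-i)^{x_j}(-1)^{cx_j}.
\end{equation}
Completeness of the stabiliser calculus~\cite{Backens14} gives a derivation for each $n$. It does not give one finite argument which a proof assistant could check and then use for all $n$.

Kissinger and Zamdzhiev~\cite{KZ} showed how to state such families. A \emph{B-ESG rewrite pattern} is a pair of context-free graph grammars which are run in parallel. Its \emph{encoded edges} allow it to produce dense diagrams such as the clique in~\eqref{eq:lc}. They also showed how to obtain some patterns by rewriting inside single productions. As the main direction for future work, they proposed stronger ways of deriving patterns, and in particular a structural induction principle with machine-checkable proofs. In this paper we give such a principle and ask whether it proves \emph{every} true pattern.

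Earlier work provides sound rules and semantic tests. Induction for !-boxes was suggested by Kissinger~\cite{KissingerThesis} and developed by Merry~\cite{Merry} and by Kissinger and Quick~\cite{KQ}. Zamdzhiev~\cite{ZThesis,Z18} gave sound methods for rewriting one grammar with another. Miller-Bakewell~\cite{MB} showed that an equation with separated, well-nested !-boxes is true if a certain finite set of its instances is true, and Chuklanov~\cite{Chuklanov} checks parameterised quantum circuits using weighted automata. To our knowledge, no completeness theorem for deriving context-free families has been published.

Throughout, we assume that the nodes which link different productions are spiders, as they are in~\eqref{eq:lc}. Our proof system has two parts. The first uses three equations for each kind of encoded edge to turn a grammar into one whose non-terminals have a bounded number of wires. The second is induction on derivation trees, with diagram equations as hypotheses. Both parts are purely syntactic. We prove the following.

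\begin{enumerate}
\item Suppose that the rules are complete, up to non-zero scalars, for a \emph{finite dagger model}. This is a model in complex matrices which is closed under adjoints, has finitely many maps of each type up to scalars, and interprets spiders by orthonormal bases. Then every true pattern has an inductive proof. More generally, the true instances of any pattern form a regular set of derivation trees, and one proof covers them all (Theorem~\ref{thm:main}). This applies to the stabiliser ZX-calculus and to linear relations over finite fields.
\item Suppose that the rules are universal and complete, with exact scalars, for matrices over a commutative ring, and that each value of an encoded edge has finitely many powers. Then every true pattern again has an inductive proof (Theorem~\ref{thm:ring}). This applies to the Clifford+T and full ZX-calculi.
\item Up to scalars, adding any non-stabiliser map to the qubit stabiliser fragment makes an effective, sound and complete proof system impossible. The same is true of linear relations over any field that is not algebraic over a finite field (Theorem~\ref{thm:limits}).
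\end{enumerate}

The second result adapts the simulation method for weighted automata~\cite{BLS,EM}. That method does not give the first, since its invariants are linear spans, and a calculus such as the stabiliser one cannot form sums. Instead we compose the two sides of a partial instance with their adjoints, which closes off the unbounded boundary. Finiteness forces the supports of the two sides either to meet only in zero or to have commuting projections. In the latter case their common part is expressed by one equation of the calculus itself, and we show that these equations are inductive.

Section~\ref{sec:prelims} fixes our conventions. We define the induction rule in Section~\ref{sec:induction} and extend it to encoded edges in Section~\ref{sec:compress}. Section~\ref{sec:complete} proves the two completeness theorems, and Section~\ref{sec:limits} proves the impossibility results.

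\section{Preliminaries}\label{sec:prelims}

\subsection{Diagrams, spiders and models}

A \emph{diagram} $f:m\to n$ is a string graph, up to wire-homeomorphism, with $m$ ordered inputs and $n$ ordered outputs. There is one type of wire and wires may be bent, so diagrams form a self-dual compact closed category. We write $gf$ for composition and $1$ for identities. A \emph{theory} $E$ is a set of rewrite rules, and a \emph{derivation} is a finite sequence of applications of these rules in either direction.

\begin{definition}[Spider]\rm
A node label $N$ is a \emph{spider} of $E$ if it comes with diagrams $s_N:0\to1$, $\Delta_N:1\to2$ and $\varepsilon_N:1\to0$ such that $E$ derives the laws of a cocommutative comonoid for $(\Delta_N,\varepsilon_N)$. A node with label $N$ and $j$ wires stands for $\Delta_N^{(j)}s_N$, where $\Delta_N^{(j)}:1\to j$ is the iterated comultiplication. We assume there is a spider $Z$ whose two-legged node is derivably equal to a plain wire.
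\end{definition}

The comonoid laws allow the legs of a spider to be regrouped freely. In the ZX-calculus this is spider fusion, and we count a regrouping as one step of a derivation.

We write $\varphi(x_1,\dots,x_j)$ for an effect $\varphi:j\to0$ whose wires are to be attached to spiders $x_1,\dots,x_j$. A product of such expressions denotes their tensor product, where a variable occurring $h$ times is passed through $\Delta_N^{(h)}$. Given a state $u:0\to1$, the symbol $\sum_y$ means that $u$ is plugged into the wire $y$.

\begin{definition}[Model]\label{def:model}\rm
A \emph{model} over a commutative semiring $K$ interprets a wire as $K^d$, a bent wire as $\sum_a|aa\rangle$ or its transpose, and each diagram $f$ compositionally as a matrix $\sem f$.
\begin{itemize}
\item In an \emph{exact} model, $f=g$ is \emph{true} if $\sem f=\sem g$. Each spider $N$ has a basis $(v_a)$ for which $\sem{\Delta_N}$ is $v_a\mapsto v_a\otimes v_a$ and $\sem{\varepsilon_N}$ is $v_a\mapsto1$.
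\item In a \emph{projective} model, $K=\mathbb C$ and $f=g$ is \emph{true} if $\sem f\propto\sem g$. Each spider has an orthonormal basis for which the same formulas hold up to $\propto$.
\end{itemize}
A theory is \emph{complete} for a model if it derives exactly the true equations. The \emph{values} of an effect $\varphi(x_1,\dots,x_j)$ are its coordinates in the bases of the corresponding spiders.
\end{definition}

\begin{definition}[Finite dagger model]\rm
A \emph{finite dagger model} is a projective model such that (1) for each diagram $f$ there is a diagram $f^\dagger$ with $\sem{f^\dagger}\propto\sem f^\dagger$, and (2) for all $m,n$, the diagrams $m\to n$ denote only finitely many matrices up to $\propto$.
\end{definition}

\begin{example}\label{ex:models}\rm
Stabiliser diagrams form a finite dagger model. For qubits, a complete theory is given by the rules of~\cite{Backens14,Backens15} together with deletion of non-zero scalars. See~\cite{BC} for odd prime dimensions.

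Linear relations over a finite field $F$ give another example. Send a subspace of $F^m\times F^n$ to its $0/1$ indicator matrix. This respects composition up to a positive scalar, because the non-empty sets of intermediate values are cosets of one subspace. The adjoint is the converse relation. The copying and addition spiders have the standard basis and the basis of characters, respectively. Complete theories are given in~\cite{BE,BSZ}.
\end{example}

\subsection{B-ESG rewrite patterns}

In an edNCE grammar~\cite{ER}, a production replaces a non-terminal vertex by a graph, its \emph{body}. Connection instructions attached to vertices of the body determine their edges to the former neighbours of the non-terminal. In a \emph{boundary} grammar, non-terminals are never adjacent.

A \emph{B-ESG grammar}~\cite{KZ} is a boundary edNCE grammar with a decoding system, subject to conditions which ensure that it generates string graphs. We use the following facts from~\cite{KZ}. Wire-vertices carry no connection instructions. In a generated graph they have degree at most two, and every edge between node-vertices is \emph{encoded}. Decoding replaces an encoded edge by a fixed string graph, which depends on the labels of the edge and its ends. Since wires can be bent, we treat the direction of an edge as part of its label.

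A \emph{B-ESG rewrite pattern} is a pair of such grammars whose productions, non-terminal vertices, inputs and outputs correspond. Each derivation tree then gives an equation, called an \emph{instance}, and each production in the tree contributes a fixed list of boundary wires to it. A pattern is \emph{valid} if all its instances are true.

A terminal vertex of a body is \emph{open} if it is adjacent to a non-terminal or carries a connection instruction. \emph{We assume throughout that open node-vertices are spiders.} Other nodes, and the decoding system, are arbitrary. A generator of fixed arity can be wired to other productions through two-legged $Z$-nodes. We also read an open wire-vertex as a two-legged $Z$-node, so every open vertex is a spider.

An edge is \emph{long} if its ends are created at different positions of the derivation tree. Both ends of a long edge are open. By the boundary condition, the position of one end, the \emph{upper} one, is an ancestor of the position of the \emph{lower} one. The \emph{type} of a long edge consists of its label and the labels of its two ends. After decoding, the edge is an effect $e(x,b)$ on its lower end $x$ and upper end $b$. We use $e$ for the type as well.

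\begin{lemma}\label{lem:colours}\rm
Let $H_t$ be the graph generated, before decoding, by a tree $t$ rooted at any non-terminal. The vertices of the graphs $H_t$ can be given colours from a finite set with the following property. If $t=p(t_1,\dots,t_k)$ and $v\in H_{t_i}$, then the edges from $v$ to the terminal vertices of the body of $p$, and the colour of $v$ in $H_t$, depend only on $p$, $i$ and the colour of $v$ in $H_{t_i}$. The colours of the body vertices depend only on $p$, and there are no edges between different $H_{t_i}$.
\end{lemma}
\begin{proof}
Substitution of graphs with connection instructions is associative~\cite{ER}, so $H_t$ and its instructions can be computed from the leaves upwards. Colour a vertex by its label and its set of instructions. The claims follow because all neighbours of a non-terminal in a body are terminal. \qed
\end{proof}

\section{Structural induction}\label{sec:induction}

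We first treat families in which a non-terminal is joined to its surroundings by a fixed number of wires. It is convenient to separate the derivation trees from the diagrams they produce.

\begin{definition}[Skeleton]\rm
A \emph{skeleton} consists of finitely many non-terminals, some of which are \emph{start symbols}, and finitely many productions $p:X\to X_1\cdots X_k$. Each production has a number $\partial p$ of boundary wires. A \emph{refinement} is a skeleton with a map to the given one which preserves start symbols, the non-terminals of each production, and the numbers $\partial p$. A tree rooted at a start symbol \emph{lifts} if it is the image of a tree rooted at a start symbol of the refinement.
\end{definition}

Every pattern has a skeleton. A refinement expresses a finite case distinction. The trees that lift form a regular tree language, so it is decidable whether they all do. We write $|t|$ for the number of positions of a tree $t$.

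\begin{definition}[Family]\rm
A \emph{family} $F$ over a skeleton assigns a \emph{width} $F(X)\in\mathbb N$ to each non-terminal, and a diagram
\[ F_p:\partial p+F(X_1)+\dots+F(X_k)\to F(X) \]
to each production $p:X\to X_1\cdots X_k$. For $t=p(t_1,\dots,t_k)$ we put
\[ F_t=F_p(1\otimes F_{t_1}\otimes\dots\otimes F_{t_k}). \]
A \emph{hypothesis} at $X$ is a formal equation $a\cdot F=b\cdot G$, where $F,G$ are families and $a:F(X)\to w$ and $b:G(X)\to w$ are diagrams.
\end{definition}

The inputs of $F_t$ are all the boundary wires created in $t$, so their number is unbounded. In an induction step we hide them. For each child $i$, introduce a new wire type, and for each family $F$ a new generator $[F]_i$ with one input of that type and $F(X_i)$ ordinary outputs. A hypothesis $a\cdot F=b\cdot G$ at $X_i$ then gives a rewrite rule $a[F]_i=b[G]_i$.

\begin{definition}[Induction]\label{def:induction}\rm
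Let $L,R$ be families of width $0$ at the start symbols. An \emph{induction} for $L=R$ in a theory $E$ consists of:
\begin{enumerate}
\item a refinement of the skeleton, to which $L$ and $R$ are pulled back, and finitely many further families over it;
\item a finite set of hypotheses at each non-terminal of the refinement;
\item for each production $p:X\to X_1\cdots X_k$ and each hypothesis $a\cdot F=b\cdot G$ at $X$, a derivation of
\[ aF_p(1\otimes[F]_1\otimes\dots\otimes[F]_k)=bG_p(1\otimes[G]_1\otimes\dots\otimes[G]_k) \]
from $E$ and the hypotheses at $X_1,\dots,X_k$;
\item at each start symbol, a derivation of $[L]=[R]$ from $E$ and the hypotheses there.
\end{enumerate}
It \emph{covers} the trees that lift to the refinement. It is \emph{single-use} if each derivation in (3) makes at most one application of a hypothesis for each child.
\end{definition}

\begin{lemma}\label{lem:sound}\rm
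If an induction covers $t$, then $E$ derives $L_t=R_t$. If the induction is single-use, there is a derivation of length $O(|t|)$.
\end{lemma}
\begin{proof}
Fix a lift of $t$. We show that $E$ derives $aF_s=bG_s$ for every subtree $s=p(s_1,\dots,s_k)$ and every hypothesis at its root. In the derivation (3), replace $[F]_i$ by $F_{s_i}$ for every family $F$, and replace the $i$-th new wire by the boundary wires of $s_i$. Applications of $E$ remain applications of $E$. Applications of hypotheses are replaced by the derivations already obtained for the $s_i$. Finally make the same substitution in (4).

In the single-use case, the maximal length for $s$ is at most a constant plus the sum of the maximal lengths for the $s_i$. This gives the linear bound. \qed
\end{proof}

\section{Compressing encoded edges}\label{sec:compress}

A B-ESG grammar need not be a family in the above sense, because unboundedly many edges may leave the part generated by a subtree. These edges do, however, form a bounded number of complete bipartite graphs. We now give equations which shrink the lower side of such a graph.

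\begin{definition}[Compressor]\rm
A \emph{compressor} for an edge type $e$ consists of integers $n>n'\ge1$ and $s\ge1$, a state $u$, and an effect $\mu(x,y)$. Here $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_{n'})$ use the comonoid of the lower end of $e$. Writing $f(x,b)=\prod_ie(x_i,b)$ and $g(y,b)=\prod_je(y_j,b)$, we require derivations in $E$ of
\begin{align}
 f(x,b)&=\textstyle\sum_y\mu(x,y)\,g(y,b),\tag{C1}\\
 \mu(x,y)\,f(x,b)&=\mu(x,y)^2\,g(y,b),\tag{C2}\\
 \mu(x,y)^{s+1}&=\mu(x,y).\tag{C3}
\end{align}
\end{definition}

These are three equations between fixed diagrams. For $m\ge1$, let $\overline m\in\{1,\dots,s\}$ be congruent to $m$ modulo $s$, and let $\overline0=0$.

\begin{lemma}\label{lem:shrink}\rm
For every $m\ge1$, a compressor gives a derivation of length $O(m)$ of
\[ \prod_{j=1}^mf(x,b_j)=\sum_y\mu(x,y)^{\overline m}\prod_{j=1}^mg(y,b_j). \]
\end{lemma}
\begin{proof}
Apply (C1) at $b_1$ and then (C2) at each of $b_2,\dots,b_m$. This gives the right-hand side with exponent $m$, which (C3) reduces to $\overline m$. \qed
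\end{proof}

\begin{proposition}\label{prop:compress}\rm
Suppose we are given a B-ESG grammar and a compressor for each type of long encoded edge. We can construct a refinement of its skeleton, to which every derivation tree lifts uniquely, and a family $F$ over it of width $0$ at the start symbols, such that $E$ derives the equality of $F_t$ with the string graph generated by $t$. The derivation has length $O(|t|+h)$, where $h$ is the number of edges of $H_t$.
\end{proposition}
\begin{proof}
Fix $t$. For a position $z$, a colour $c$ and an edge type $e$, let $T(z,c,e)$ be the set of vertices created strictly above $z$ to which a vertex of colour $c$ at $z$ is joined by an edge of type $e$. By Lemma~\ref{lem:colours} this is well defined, even if no vertex has that colour. These sets are empty at the root. If $z$ has production $p$ and $i$-th child $z_i$, then
\begin{equation}\label{eq:T}
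 T(z_i,c,e)=T_p(i,c,e)\sqcup T(z,c',e),
\end{equation}
where the set $T_p(i,c,e)$ of body vertices and the new colour $c'$ are determined by the production.

We rewrite the diagram from the leaves upwards. At each position $z$ we construct lists $\Lambda(z,c,e)$ of spiders with the following invariant. Just after $z$ has been processed, the edges leaving the part of the diagram belonging to its subtree are exactly these: for all $c$ and $e$, one edge of type $e$ from each entry of $\Lambda(z,c,e)$ to each member of $T(z,c,e)$.

To process $z$, assign to it the decoded terminal part of its body and all edges from the children's lists to body vertices. If $T(z,c,e)$ is empty, let $\Lambda(z,c,e)$ be empty. Otherwise concatenate the body vertices of colour $c$ with all lists $\Lambda(z_i,c_i,e)$ for which $c_i$ changes to $c$. By~\eqref{eq:T} and the invariant at the children, these lists satisfy the invariant at $z$.

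Next we shorten the lists. Suppose $e$ is encoded and the list has at least $n$ entries. Apply Lemma~\ref{lem:shrink} to its first $n$ entries and the $m=|T(z,c,e)|$ upper vertices. Assign the new spiders $y$ and the effect $\mu^{\overline m}$ to $z$, and replace those $n$ entries by $y$. The invariant is preserved. Repeat until fewer than $n$ entries remain.

If $e$ is not encoded, no shortening is needed. The lower end of a long edge carries a connection instruction and so is a node-vertex. The upper end of an unencoded long edge is therefore a wire-vertex, and the list has at most two entries. For such $e$ put $s=1$.

Finally, regroup the spiders so that each entry of each list at $z$ sends one wire to the parent of $z$. Annotate $z$ with the lengths of its lists and the numbers $\overline{|T(z,c,e)|}$. There are finitely many annotations. The part of the diagram assigned to $z$ depends only on its production and the annotations of $z$ and its children.

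The refinement has the annotated non-terminals, and all annotated productions consistent with~\eqref{eq:T} and the procedure above. Its start symbol has all annotations zero. Every tree lifts uniquely, since the residues are determined from the root downwards and the lengths are then determined from the leaves upwards. The parts assigned to positions define $F$.

Each use of Lemma~\ref{lem:shrink} takes $O(m)$ steps and lowers the number of edges of type $e$ by at least $m$. The final regrouping takes $O(|t|)$ steps. \qed
\end{proof}

\begin{definition}[Inductive proof]\rm
An \emph{inductive proof} for a B-ESG rewrite pattern consists of compressors for its long encoded edges and an induction for $L=R$. Here $L$ and $R$ are the families given by Proposition~\ref{prop:compress} for the two grammars, over the skeleton carrying both annotations. It \emph{proves} the pattern if it covers every derivation tree.
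\end{definition}

\begin{theorem}\label{thm:sound}\rm
In any theory $E$, every instance covered by an inductive proof is derivable. If the induction is single-use, the derivation has length linear in $|t|$ plus the size of the instance. If membership in $E$ is decidable, it is decidable whether given data prove a given pattern.
\end{theorem}
\begin{proof}
The first two claims combine Proposition~\ref{prop:compress} and Lemma~\ref{lem:sound}. For the last, we check finitely many derivations and one inclusion of regular tree languages. \qed
\end{proof}

\begin{example}\rm
The Hadamard edge $e(x,b)=(-1)^{xb}$ has a compressor with $n=2$ and $n'=s=1$, where $\mu$ is the indicator of $y=x_1\oplus x_2$. The two sides of~\eqref{eq:lc} become families of width $1$, whose wire carries the parity of the boundary values so far. Adding a boundary value $x$ to the parity $y$ has weight $(-1)^{xy}$ on the left and $(-i)^x$ on the right. Take the hypothesis $L=\operatorname{diag}(1,i)\cdot R$. Its induction step is the single stabiliser equation
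\[ (-1)^{xy}\,i^{y}=i^{x\oplus y}\,(-i)^x, \]
and its base case is the case $y=0$. The start production needs only the equation $\sum_c(-i)^c(-1)^{cy}\propto i^y$.
\end{example}

\section{Completeness}\label{sec:complete}

We now show that compressors and induction hypotheses can always be found in a finite dagger model. We begin with a counting observation that will also serve for exact models. Write $f_x$ and $g_y$ for the functions $f(x,-)$ and $g(y,-)$, with $x$ and $y$ now ranging over basis indices.

\begin{lemma}\label{lem:pigeon}\rm
Suppose that all values of $e$ satisfy $e^{j+r}=e^j$, where $j,r\ge1$. Put $n=d(j+r)$ and $n'=n-r$. Then every $f_x$ equals some $g_y$. If $j=1$, every $g_y$ also equals some $f_x$.
\end{lemma}
\begin{proof}
Some index occurs at least $j+r$ times in $x$, and we delete $r$ of these occurrences. For the converse, append $r$ copies of $y_1$ to $y$. \qed
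\end{proof}

The next proof shows that the functions $f_x$ and $g_y$ are pairwise proportional or orthogonal. A similar alternative underlies the tractable cases of complex-weighted counting problems~\cite{CC}.

\begin{proposition}\label{prop:compressors}\rm
If $E$ is complete for a finite dagger model, every edge type has a compressor.
\end{proposition}
\begin{proof}
Call a function of basis indices \emph{definable} if it is proportional to the values of an effect. Take $u=\varepsilon^\dagger$ for each spider, so that $\sum_y$ denotes ordinary summation. Definable functions are closed under products and summation over a variable. They are also closed under complex conjugation: take the adjoint and bend its wires back with the maps $\varepsilon\Delta^\dagger$.

If $\varphi$ is definable, two of its positive powers are proportional. Hence
\begin{equation}\label{eq:flat}
 \text{some positive power of $\varphi$ is constant on the support of $\varphi$.}
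\end{equation}
In particular, all non-zero values of $\varphi$ have the same modulus.

If $e=0$, take $n=2$, $n'=s=1$ and $\mu=1$. Otherwise we may scale the values of $e$ so that $e^{1+r}=e$ for some $r$. Take $n,n'$ from Lemma~\ref{lem:pigeon}, and consider the definable function
\[ G(x,y)=\sum_bf_x(b)\,\overline{g_y(b)}. \]
Let $\nu$ be the common modulus of its non-zero values. By Lemma~\ref{lem:pigeon}, every $\|f_x\|^2$ and every $\|g_y\|^2$ is a value of $G$. So all non-zero $f_x$ and $g_y$ have squared norm $\nu$. Put $\mu=G/\nu$. If $\mu(x,y)\ne0$, then equality holds in the Cauchy--Schwarz inequality, and therefore
\[ f_x=\mu(x,y)\,g_y. \]
This gives (C2). It also gives $\sum_y\mu(x,y)g_y=k(x)f_x$, where $k(x)=\sum_y|\mu(x,y)|^2$. The function $k$ is definable and non-negative, so it is constant on its support. That support contains every $x$ with $f_x\ne0$, which gives (C1). Equation (C3) follows from~\eqref{eq:flat}. All three equations are true, so $E$ derives them. \qed
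\end{proof}

Recall that a matrix $l$ is a \emph{partial isometry} if $ll^\dagger l=l$. We allow $l=0$. Both $l^\dagger l$ and $ll^\dagger$ are then orthogonal projections.

\begin{lemma}\label{lem:isometry}\rm
In a finite dagger model, every diagram denotes a non-zero multiple of a partial isometry.
\end{lemma}
\begin{proof}
If $A$ is the matrix of a diagram, two positive powers of $AA^\dagger$ are proportional. The non-zero eigenvalues of $AA^\dagger$ are positive, so they must all be equal. \qed
\end{proof}

Call two partial isometries $l,r$ with the same domain \emph{linked} if $\im l^\dagger\cap\im r^\dagger\ne0$.

\begin{lemma}\label{lem:linked}\rm
Let $l,r$ be linked partial isometries which are proportional to matrices of diagrams in a finite dagger model. Put $\kappa=lr^\dagger$. Then $\kappa\kappa^\dagger l=\kappa r\ne0$.
\end{lemma}
\begin{proof}
Put $P=l^\dagger l$, $Q=r^\dagger r$ and $J=\im P\cap\im Q$. For a unit vector $v\in J$, the contraction $\kappa$ sends the unit vector $rv$ to the unit vector $lv$. So $\kappa$ has norm $1$, and by Lemma~\ref{lem:isometry} it is itself a partial isometry.

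Since $ll^\dagger\kappa=\kappa$, it follows that $PQP=l^\dagger\kappa\kappa^\dagger l$ is an orthogonal projection. A vector fixed by $PQP$ loses no length under $P$ or $Q$, so it lies in $J$. Thus $PQP$ is the projection $\Pi$ onto $J$. For $v\perp J$ we have $\|QPv\|^2=\langle v,PQPv\rangle=0$. Hence $QP=\Pi$, and taking adjoints gives $PQ=\Pi$. Therefore
\[ \kappa\kappa^\dagger l=lQP=l\Pi=lPQ=lQ=\kappa r, \]
and $l\Pi\ne0$ because $0\ne J\subseteq\im P$. \qed
\end{proof}

The type of $\kappa$ does not involve the common domain of $l$ and $r$. This is what allows finitely many hypotheses to describe trees with arbitrarily large boundary.

\begin{proposition}\label{prop:families}\rm
Let $E$ be complete for a finite dagger model, and let $L,R$ be families of width $0$ at the start symbols. There is a single-use induction which covers exactly those trees $t$ for which $L_t=R_t$ is true.
\end{proposition}
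\begin{proof}
For a tree $t$ rooted at any non-terminal, scale $\sem{L_t}$ and $\sem{R_t}$ to partial isometries $l_t$ and $r_t$. The \emph{state} of $t$ records its root non-terminal, whether $l_t$ and $r_t$ are linked, and the classes under $\propto$ of
\[ \pi=l_tl_t^\dagger,\qquad\rho=r_tr_t^\dagger,\qquad\kappa=l_tr_t^\dagger. \]
There are finitely many states. For each state we choose diagrams representing these three classes, and denote them by the same letters.

\emph{The refinement.} Its non-terminals are the states. It has a production $q\to q_1\cdots q_k$ over $p$ whenever there are trees $t_i$ of state $q_i$ such that $t=p(t_1,\dots,t_k)$ has state $q$. Fix such witnesses for every production. The start symbols are the states of those trees, rooted at a start symbol, for which $L_t=R_t$ is true. Every such tree lifts.

For a production and its witnesses, write
\[ \bs l=1\otimes l_{t_1}\otimes\dots\otimes l_{t_k}, \]
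and define $\bs r,\bs\pi,\bs\rho,\bs\kappa$ in the same way from the children. Likewise let $[\bs F]=1\otimes[F]_1\otimes\dots\otimes[F]_k$. Define two further families, with the same widths as $L$ and $R$, by
\[ L'_p=L_p\bs\pi,\qquad R'_p=R_p\bs\rho. \]

\emph{The hypotheses.} At a state with diagrams $\pi,\rho,\kappa$ we take
\begin{align}
 L&=\pi\cdot L',\qquad R=\rho\cdot R',\tag{H1}\\
 \kappa\kappa^\dagger\cdot L'&=\kappa\cdot R'\qquad\text{if the state is linked},\tag{H2}\\
 0\cdot L'&=0\cdot R'\qquad\text{if some diagram denotes a zero matrix}.\tag{H3}
\end{align}
In (H3), $0$ is an effect denoting zero. If one diagram denotes zero, then such effects exist with any number of inputs: close its wires with spiders and tensor with counits. We now derive each hypothesis for a given production. Completeness lets us use any true equation between ordinary diagrams.

\emph{Step for} (H1). The matrices $\sem{L_p}\bs\pi$ and $\sem{L_p}\bs l\propto l_t$ have the same image, and $\pi$ is the projection onto it. So $L_p\bs\pi=\pi L_p\bs\pi$ is true. Using (H1) once for each child, we derive
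\[ L_p[\bs L]=L_p\bs\pi[\bs L']=\pi L_p\bs\pi[\bs L']=\pi L'_p[\bs L']. \]
The argument for $R$ is the same.

\emph{Step for} (H2). Suppose $q$ is linked. Put $A=\kappa\kappa^\dagger L_p$ and $B=\kappa R_p$, and use the same letters for their matrices. Lemma~\ref{lem:linked}, applied to the witness $t$, gives
\begin{equation}\label{eq:AB}
 A\bs l\propto B\bs r\ne0.
\end{equation}
The image of the adjoint of this matrix lies in both $\im\bs l^\dagger$ and $\im\bs r^\dagger$. For subspaces we have $(\bigotimes_iU_i)\cap(\bigotimes_iV_i)=\bigotimes_i(U_i\cap V_i)$. Hence every child is linked, and (H2) is available at every child.

Equation~\eqref{eq:AB} also shows that $A\bs l\bs r^\dagger\bs r=A\bs l$. Multiply this identity on the right by $\bs l^\dagger$, and multiply~\eqref{eq:AB} on the right by $\bs r^\dagger$. We obtain
\[ A\bs\kappa\bs\kappa^\dagger\propto A\bs\pi,\qquad A\bs\kappa\propto B\bs\rho. \]
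These are true equations between fixed diagrams, in which the witnesses no longer occur. Using them, and (H2) once for each child, we derive
\[ \kappa\kappa^\dagger L'_p[\bs L']=A\bs\pi[\bs L']=A\bs\kappa\bs\kappa^\dagger[\bs L']=A\bs\kappa[\bs R']=B\bs\rho[\bs R']=\kappa R'_p[\bs R']. \]

\emph{Step for} (H3). Rewrite $0L'_p$ as a tensor product of zero effects, one on the boundary wires of $p$ and one for each child. Apply (H3) to each child, and rewrite the resulting product of zero effects as $0R'_p$.

\emph{Conclusion.} At a start symbol, $l_t$ and $r_t$ are proportional row vectors, and $\pi,\rho,\kappa$ are scalars. If both vectors vanish, then (H1) and (H3) give $[L]=0[L']=0[R']=[R]$. Otherwise they are linked and the three scalars are non-zero, so $E$ equates them with the empty diagram. Then (H1) and (H2) give $[L]=[L']=[R']=[R]$.

We have a single-use induction covering all trees with true equations. By Lemma~\ref{lem:sound} it covers no others. \qed
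\end{proof}

\begin{theorem}\label{thm:main}\rm
Let $E$ be complete for a finite dagger model. Every B-ESG rewrite pattern whose open node-vertices are spiders has a single-use inductive proof which covers exactly its true instances. In particular, the derivation trees of the true instances form a regular tree language, and the pattern is provable if and only if it is valid.
\end{theorem}
\begin{proof}
Choose compressors by Proposition~\ref{prop:compressors}. Proposition~\ref{prop:compress} gives families $L,R$ such that $L_t=R_t$ is true exactly when the instance at $t$ is true. Now apply Proposition~\ref{prop:families}. \qed
\end{proof}

Proposition~\ref{prop:families} also has a consequence for single equations. Fix finitely many generators of fixed arity, counting a closed loop as a generator. Say that an equation has \emph{width at most $w$} if its boundary points, and the generator occurrences on both sides, can be placed at the leaves of a binary tree so that each tree edge separates the ends of at most $w$ wires.

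\begin{corollary}\rm
Let $E$ be complete for a finite dagger model, and fix the generators and $w$. Every true equation of width at most $w$ has a derivation of length linear in its size.
\end{corollary}
\begin{proof}
All equations of width at most $w$ arise from one pair of families. A non-terminal records how many wires of each side cross a tree edge. A leaf production creates one generator or one boundary wire, and a binary production joins and permutes the wires of its children. There are finitely many such productions. Apply Proposition~\ref{prop:families} and Lemma~\ref{lem:sound}. \qed
\end{proof}

We turn to exact models. Call one \emph{universal} if $d\ge2$ and every $d^n\times d^m$ matrix over $K$ is denoted by a diagram. Examples with complete theories are the Clifford+T ZX-calculus over $\mathbb Z[\frac12,e^{i\pi/4}]$~\cite{JPV} and the full ZX-calculus over $\mathbb C$~\cite{HNW}. The auxiliary family in the next proof is the usual common simulation of two equivalent weighted automata~\cite{BLS,EM}.

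\begin{theorem}\label{thm:ring}\rm
Let $K$ be a commutative ring, a finite commutative semiring, $\mathbb N$ or $\mathbb R_{\ge0}$, and let $E$ be complete for a universal exact model over $K$. Consider a B-ESG rewrite pattern whose open node-vertices are spiders, and in which each value of a long encoded edge has finitely many distinct powers. If the pattern is valid, it has a single-use inductive proof covering all its instances.
\end{theorem}
\begin{proof}
Each long encoded edge type satisfies $e^{j+r}=e^j$ for some $j,r\ge1$. By Lemma~\ref{lem:pigeon} there is a function $\phi$ with $f_x=g_{\phi(x)}$. Let $\mu$ be the indicator of $y=\phi(x)$, let $u$ be the sum of the basis vectors, and let $s=1$. These are denoted by diagrams, and (C1)--(C3) are true. So we obtain families $L,R$.

We seek a subsemiring $K_0$ containing all entries of the $\sem{L_p}$ and $\sem{R_p}$, and finitely generated $K_0$-semimodules
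\[ W_X\subseteq K_0^{\,d^{L(X)}}\times K_0^{\,d^{R(X)}} \]
with two properties. First, at a start symbol, the two components of each element agree. Second, for each $p:X\to X_1\cdots X_k$, each standard basis vector $\xi$ on its boundary wires, and all $(\alpha_i,\beta_i)\in W_{X_i}$,
\begin{equation}\label{eq:closed}
 \bigl(\sem{L_p}(\xi\otimes\alpha_1\otimes\dots\otimes\alpha_k),\ \sem{R_p}(\xi\otimes\beta_1\otimes\dots\otimes\beta_k)\bigr)\in W_X.
\end{equation}
Consider the pairs of corresponding columns of $\sem{L_t}$ and $\sem{R_t}$, for all $t$ rooted at $X$. These sets have both properties. So do their spans, since the expression in~\eqref{eq:closed} is linear in each pair $(\alpha_i,\beta_i)$.

If $K$ is a ring, take the spans over the subring $K_0$ generated by the entries, which is Noetherian. If $K$ is finite, take the spans over $K$. For $\mathbb N$ and $\mathbb R_{\ge0}$, take $K_0=K$ and the vectors of the real spans whose entries lie in $K$. These semimodules are finitely generated by Gordan's lemma and the Minkowski--Weyl theorem, respectively.

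Pad a generating list of $W_X$ with zeros until its length is a power $d^{M(X)}$. Let $a_X$ and $b_X$ be diagrams whose columns are the first and second components of the generators. Apply~\eqref{eq:closed} to generators and express the results in the generators of $W_X$. The coefficients form a matrix, denoted by some diagram $M_p$, for which
\[ L_p(1\otimes a_{X_1}\otimes\dots\otimes a_{X_k})=a_XM_p,\qquad R_p(1\otimes b_{X_1}\otimes\dots\otimes b_{X_k})=b_XM_p \]
are true. These equations give the induction steps for the hypotheses $L=a_X\cdot M$ and $R=b_X\cdot M$. At a start symbol $a_X=b_X$ is true, so $[L]=[R]$ follows. \qed
\end{proof}

The condition on values holds, for example, when they are zero or roots of unity. It is vacuous when there are no long encoded edges.

\begin{corollary}\rm
Under the assumptions of Theorem~\ref{thm:main} or~\ref{thm:ring}, suppose that $E$ is recursively enumerable and that truth of single equations is decidable. Then there is an algorithm which returns either an inductive proof of a given pattern or a false instance.
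\end{corollary}
\begin{proof}
Search for both in parallel. Exactly one search succeeds. \qed
\end{proof}

\section{Limits of completeness}\label{sec:limits}

It is natural to ask whether a stronger principle could remove the finiteness assumption from Theorem~\ref{thm:main}. We show that it cannot, for either of our two main examples. The first half of the next proof recovers a reduction to one qubit due to Reichardt~\cite{Reichardt}.

\begin{lemma}\label{lem:magic}\rm
Add to the qubit stabiliser generators one generator whose matrix is not a multiple of a stabiliser matrix. Then, from any $2^n\times2^m$ matrix over $\mathbb N$, we can compute a diagram denoting it up to $\propto$.
\end{lemma}
\begin{proof}
By bending wires, some diagram denotes a non-stabiliser state. Choose such a state $\psi$ on as few qubits as possible, and suppose there are at least two. Write $\psi=|0\rangle\psi_0+|1\rangle\psi_1$. By minimality, $\psi_0$, $\psi_1$ and $\psi_0\pm\psi_1$ are multiples of stabiliser states. Both $\psi_0$ and $\psi_1$ are non-zero, as otherwise $\psi$ would be a stabiliser state. After scaling and applying a Clifford unitary, we may assume $\psi_0=|0\cdots0\rangle$.

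The support of a stabiliser state has size a power of two, and the ratios of its non-zero amplitudes are powers of $i$. Let $S$ be the support of $\psi_1$. There are three cases.
\begin{itemize}
\item If $S=\{0\}$, then $\psi=\chi\otimes\psi_0$. The state $\chi$ is a stabiliser state by minimality, hence so is $\psi$.
\item If $0\notin S$, then $|S|$ and $|S|+1$ are both powers of two. So $\psi_1=i^j|x\rangle$ for some $j$ and $x$, and again $\psi$ is a stabiliser state.
\item Otherwise $\psi_1$ has an amplitude $c\ne0$ at $0$, and an amplitude of modulus $|c|$ elsewhere. Each of $1\pm c$ is then zero or has modulus $|c|$. This forces both $c$ and $-c$ to have negative real part.
\end{itemize}
Each case is impossible. Hence $\psi\propto|0\rangle+\lambda|1\rangle$ with $\lambda\ne0$ and $\lambda^4\ne1$.

Using $\psi$, copying, XOR and a sign, we obtain the effect
\[ N(a,b)=\sum_{c\in\{0,1\}}(-1)^c\lambda^{(a\oplus c)+(b\oplus c)+2c}=\lambda^{a+b}-\lambda^{4-a-b}. \]
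It vanishes exactly at $a=b=1$. Put $\sigma(a)=N(a,0)$. The product $N(a,b)\sigma(1-a)\sigma(1-b)$ has the constant non-zero value $\sigma(0)\sigma(1)^2$ at the other three points. So we have the indicator $D(a,b)$ of $\neg(a\wedge b)$. The product
\[ D(c,1-a)\,D(c,1-b)\,D(a\oplus c,b\oplus c) \]
is the indicator of $c=a\wedge b$. We can therefore express every Boolean circuit. Any matrix $A$ over $\mathbb N$ is obtained by summing the predicate $y<A_{jk}$ over sufficiently long bit strings $y$. \qed
\end{proof}

\begin{theorem}\label{thm:limits}\rm
Validity of B-ESG rewrite patterns is $\Pi^0_1$-hard, over a fixed finite set of generators, in each of the following cases:
\begin{enumerate}
\item qubit stabiliser diagrams with any one additional generator that is not a multiple of a stabiliser matrix, compared up to non-zero scalars;
\item linear relations over any field that is not algebraic over a finite field.
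\end{enumerate}
This holds without encoded edges and with at most one non-terminal in each body. Consequently, no sound proof system with a recursively enumerable set of theorems proves all valid patterns.
\end{theorem}
\begin{proof}
We use the standard matrix encoding of the Post correspondence problem, as in~\cite{Paterson}. Let $g,h:A^*\to\{0,1\}^*$ be homomorphisms. In characteristic zero put $\tau=2$. In positive characteristic let $\tau$ be transcendental over the prime field. Encode binary words by giving the empty word the code $1$ and setting $c(wa)=\tau c(w)+a$. This encoding is injective. The vectors
\[ v(w)=\bigl(c(g(w)),\ c(h(w)),\ 1\bigr) \]
satisfy $v(wa)=M_av(w)$ for computable matrices $M_a$, whose entries are polynomials in $\tau$ with coefficients in $\mathbb N$.

Take a skeleton with a start production $S\to X$ and, for each $a\in A$, one production $X\to X$ and one production from $X$ with no children. Its derivation trees are the non-empty words $w$. On the left, the productions for $a$ apply $M_a$ and create $v(a)$, respectively.

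In case (1), pad the vectors and matrices with zeros to act on two qubits, and use Lemma~\ref{lem:magic}. The start production applies the stabiliser effect $(1,-1,0,0)$. All diagrams on the right are empty. The instance at $w$ then states that $c(g(w))-c(h(w))\propto1$.

In case (2), use three wires and represent $v(w)$ by the line it spans. The start production sends the difference of the first two coordinates to a boundary wire and discards the third. On the right, that boundary wire is unconstrained. The instance at $w$ states that $c(g(w))-c(h(w))$ spans the field.

In both cases the instance is true exactly when $g(w)\ne h(w)$. So all instances are true exactly when the correspondence problem has no solution.

It remains to write these families as B-ESG grammars. In a body, end the $j$-th wire of the child at a wire-vertex joined to the non-terminal by an edge labelled $j$. In each production for that non-terminal, end the $j$-th output at a two-legged $Z$-node with one connection instruction, for label $j$. This gives a B-ESG rewrite pattern without encoded edges. \qed
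\end{proof}

Signal-flow diagrams over a field $F$ denote linear relations over $F(x)$~\cite{BE,BSZ}, so case (2) applies to them for every $F$. Case (1) applies to Clifford+T diagrams. For Clifford+T patterns without encoded edges, there is thus a complete induction principle if scalars are kept, and no effective complete system if they are dropped.

\begin{corollary}\rm
Consider linear relations over a field $F$, with copying and addition as spiders. If $F$ is algebraic over a finite field, every valid pattern whose open node-vertices are spiders has an inductive proof from any complete theory. Otherwise no sound, recursively enumerable proof system proves all such patterns.
\end{corollary}
\begin{proof}
In the first case, the coefficients of a pattern lie in a finite subfield. Extension of scalars respects composition and is injective on subspaces. So Theorem~\ref{thm:main} applies through Example~\ref{ex:models}. The second case is Theorem~\ref{thm:limits}. \qed
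\end{proof}

\section{Conclusion and future work}

We have shown that, for finite dagger models, completeness for single equations implies completeness of structural induction for B-ESG rewrite patterns whose open node-vertices are spiders. The proofs stay inside the given calculus, and the encoded edges may be arbitrary. Among extensions of the qubit stabiliser fragment up to scalars, and among theories of linear relations over a field, our theorem covers every case in which an effective complete system can exist.

We have not treated exact scalars when an encoded edge has a value with infinitely many powers, such as the factor $1/\sqrt2$ of a normalised Hadamard edge. Nor have we treated nodes of variable degree that do not copy a basis, such as W-nodes.

Two further questions seem worth pursuing. Our reduction for linear relations takes the image of a map, which is not an operation on directed signal-flow graphs. It would be interesting to know whether these have a complete induction principle within their own calculus. For implementation, one would also like smaller refinements than that of Proposition~\ref{prop:families}, which distinguishes every reachable state, whereas local complementation needs only one induction hypothesis.

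\end{document}
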